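# Closed-Form Stability Conditions for Heterogeneous Tandem Fluid Queues with Stochastic Capacity and Spillback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study any number of fluid queueing links in series, whose capacities are independent two-mode Markov processes. Capacities, switching rates and buffer sizes may differ from link to link. We give a necessary and a sufficient condition for stability in closed form, and we bound the gap between them. The gap is a universal factor in the spare capacities and a factor $O(K)$ in the buffer sizes, where $K$ counts the dyadic queue-length scales of the isolated links. The number of links does not enter otherwise, and the order $K$ is optimal for these conditions. If all links have the same disruption statistics, with arbitrary mean capacities and buffers, one more condition reduces the gap to a universal constant. For such lines in heavy traffic, we also determine the least total storage needed for stability, up to universal constants.

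*Keywords:* fluid queueing model, spillback, stability, throughput, buffer allocation.

## 1 Introduction

On a highway or a production line, a disruption at one link can fill its buffer and block the links upstream. The line may then be unstable although every link has spare capacity on average. Jin and Amin (1) studied this effect for a constant-capacity link followed by a two-mode link. They obtained a necessary condition and a sufficient condition, with no bound on the gap between them. This article treats lines of any length with unequal links and bounds the gap.

Two bodies of earlier work are relevant. The first solves a single finite buffer exactly (2, 3). Combined with the saturation principle (4), it gives the exact throughput of the system in (1), which we recall and do not claim as new. For longer lines the saturated system has no known general formula, and the usual decomposition methods are approximations without error guarantees (5).

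The second concerns long lines with identically distributed service. Martin (6) and Zeng, Tan and Xia (7) gave conditions under which throughput stays positive as the system grows, using greedy lattice animals (8). Ganguly, Ginsburg and Nam (9) showed how many scales accumulate in the related last-passage problem. Baslingker, Spivak and Virág (10, 11) then found the sharp criterion for linear growth, and the shape function up to constants, for i.i.d. weights. Comparison with a homogeneous line gives bounds for an unequal one, but ignores where its bottlenecks and its storage are.

Our conditions, (C1)–(C3) in Section 3, use the parameters and position of every link. For independent two-mode links we prove the following.

- The conditions are necessary, up to a factor 80 in spare capacities and buffers (Proposition 1).
- (C1) and (C2) are sufficient, up to a universal factor in spare capacities and a factor $O(K)$ in buffers (Proposition 2). The order $K$ cannot be lowered (Proposition 5).
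- If the links share their disruption statistics, (C1)–(C3) are sufficient up to a universal factor (Proposition 3).

For the system in (1), condition (C1) gives the exact threshold. We know of no earlier explicit criterion with such two-sided guarantees for heterogeneous lines.

Several of our tools are standard: the max-plus path formula (12), concavity of throughput (13), and the splitting of weights by dyadic size followed by a union bound over lattice animals (6, 8). The new steps are the additive necessary condition, the treatment of links that lie within the queue of a nearly critical link, and the division of capacity and storage among scales.

Section 2 defines the model, and Section 3 proves the conditions. Section 4 draws consequences, Section 5 shows that the factor $K$ is needed, and Section 6 concludes.

## 2 System model

Traffic enters link 1 at a constant rate $r$ and passes through links $1,\dots,N$. Link 1 has an infinite buffer, and link $k\ge2$ has a buffer of size $\theta_k\in(0,\infty)$. The capacity $u_k(t)$ equals $u_{k,1}$ in mode 1 and $u_{k,2}$ in mode 2, where $u_{k,1}\ge u_{k,2}\ge0$. The mode switches from 1 to 2 at rate $\lambda_k>0$ and back at rate $\mu_k>0$. A link with $u_{k,1}=u_{k,2}$ is *constant*. Let $\bar u_k$ be the mean capacity.

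**Assumption 1.** The mode processes are independent, and every *slack* $\delta_k:=\bar u_k-r$ is positive.

For one link, dropping the index, let $p_1,p_2$ be the stationary probabilities and put
$$w=\frac{u_1-u_2}{\lambda+\mu},\quad A=\mu w,\quad B=\lambda w,\quad f=\frac{\lambda\mu}{\lambda+\mu},\quad \sigma^2=fw^2 .$$
The fluctuation $\xi(t)=u(t)-\bar u$ equals $B$ in mode 1 and $-A$ in mode 2. We have $p_1B=p_2A=fw$, and $1/A+1/B=w/\sigma^2$ if $w>0$.

Place link $k$ at $x_k=\theta_2+\dots+\theta_k$, so that $d_{jk}=|x_j-x_k|$ is the storage between links $j$ and $k$. We keep the fluctuations fixed and speak of *the line* $(\delta,\theta)$. The letters $c,C$ denote universal positive constants that may change between occurrences.

### 2.1 Dynamics and stability

Let $q_k$ be the queue in link $k$ and $H_k=q_1+\dots+q_k$. Links discharge as early as possible. That is, $H$ is the pointwise least function with the given initial value such that
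$$H_1\ge0,\qquad 0\le H_k-H_{k-1}\le\theta_k,\qquad H_k(t)-H_k(t')\ge\int_{t'}^t(r-u_k)\quad(t'\le t).$$
For $N=2$ with link 1 constant, this is the model of (1). As there, the line is *stable* if $\limsup_{t\to\infty} t^{-1}\int_0^t\mathsf E|q|$ has a finite bound independent of the initial condition. The throughput $J_{\max}$ is the supremum of the stable inflows.

A *path* $\pi$ is a step function of time with values in $\{1,\dots,N\}$. A jump from $j$ to $k$ costs $d_{jk}/2$, and $|\pi|$ is the total cost. With stationary modes, define
$$G(t',t)=\sup_\pi\Big\{\int_{t'}^t\big(-\delta_{\pi(\tau)}-\xi_{\pi(\tau)}(\tau)\big)d\tau-|\pi|\Big\},\qquad g=\lim_{t\to\infty}\frac{\mathsf E\,G(0,t)}t .$$
The limit exists by subadditivity, and it is nonincreasing in $\delta$ and $\theta$.

**Lemma 1.** *The line is stable if $g<0$ and unstable if $g>0$. Hence $J_{\max}=r-g$.*

*Proof.* Consider paths ending at link $k$ at time $t$. Let them start at time 0 with value $H_{\pi(0)}(0)$, or at any time with value 0. They gain $\int(r-u_\pi)$ and pay $\theta_j$ for each step from $j$ to $j-1$. The supremum of their values satisfies the constraints and lies below every solution, so it equals $H_k(t)$. The payment differs from $|\pi|$ by at most $x_N/2$. Thus $|q(t)|=H_N(t)$ is within $2x_N$ of
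$$\max\Big\{|q(0)|+G(0,t),\ \sup_{t'\le t}G(t',t)\Big\}.$$

A mode process can be generated by resampling from $(p_1,p_2)$ at rate $\lambda+\mu$. Coupling at the first resampling shows that the initial modes change $\mathsf E\,G$ by at most $\sum_kw_k$. So $g>0$ makes $\mathsf E|q(t)|$ grow linearly.

If $g<0$, choose $T$ with $\mathsf E\,G(0,T)<0$ for all initial modes. As $G(0,T)$ is bounded, there are $\zeta>0$ and $a<1$ with $\mathsf E\,e^{\zeta G(0,T)}\le a$ for all initial modes. Subadditivity and the Markov property give $\mathsf E\,e^{\zeta G(mT,nT)}\le a^{n-m}$. Summing over $m$ bounds $\mathsf E\sup_{t'}G(t',t)$ uniformly in $t$, and $\mathsf E(|q(0)|+G(0,t))^+\to0$. ∎

### 2.2 An isolated link

Feed one link at the constant rate $\bar u-s$ through a buffer of size $d$. Let $Y(t)=\int_0^t(-s-\xi)$. Let $U$ be the cumulative overflow and $U^-$ the cumulative unused capacity. The content changes by $\Delta Y-\Delta U+\Delta U^-$, so on every time interval
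$$\Delta Y\le d+\Delta U,\qquad -\Delta Y\le d+\Delta U^- .\tag{1}$$
An *overflow interval* runs from the start of a busy period to the last time in that period at which the buffer is full. On such an interval $\Delta Y=d+\Delta U$.

For $-B<s<A$ define
$$\gamma(s)=\frac{1-s/A}{1+s/B},\qquad \eta(s)=\frac{s}{\sigma^2(1-s/A)(1+s/B)},\qquad L(s,d)=\frac{s}{e^{\eta(s)d}/\gamma(s)-1},\tag{2}$$
with the limiting value $L(0,d)=\sigma^2/(d+w)$. Put $L=0$ for $s\ge A$ and $L=-s$ for $s\le-B$. Finally let $M(z,d)=L(-z,d)-z$. The rates in the next lemma are classical (2, 3).

**Lemma 2.** *The stationary rates of $U$ and $U^-$ are $L(s,d)$ and $M(-s,d)$. The functions $L$ and $M$ are nonincreasing in both arguments. From any initial state,*
$$\mathsf E\,U(t)\le L(s,d)t+d+w,\qquad \mathsf E\,U^-(t)\le M(-s,d)t+d+w .$$

*Proof.* By conservation, the rate of $U^-$ exceeds that of $U$ by $s$. This settles the cases $s\notin(-B,A)$. Otherwise, consider the function of the content $Q$ that equals $\gamma e^{\eta Q}$ in mode 1 and $e^{\eta Q}$ in mode 2. The generator annihilates it away from the boundaries. For $s\ne0$, stationarity therefore gives $e^{\eta d}L=\gamma(L+s)$, which is (2).

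Let $U^*(t)$ be the supremum of $\sum(\Delta Y-d)$ over families of disjoint intervals in $[0,t]$. By (1) and the overflow intervals, $U^*\le U\le U^*+d$. This gives monotonicity, and the case $s=0$ by continuity. The coupling in Lemma 1 changes $\mathsf E\,U^*$ by at most $w$, which gives the bound on $\mathsf E\,U$. The same argument applies to $-Y$ and $U^-$. ∎

**Lemma 3.** *For a stationary link with $w>0$ and a finite union $\mathcal T$ of bounded intervals,*
$$\log\mathsf E\,e^{\zeta\int_{\mathcal T}\mathbf 1\{\text{mode }2\}}\le2\zeta p_2|\mathcal T|\quad(0\le\zeta\le\mu/2),$$
$$\log\mathsf E\,e^{\zeta\int_{\mathcal T}\xi}\le2\zeta^2\sigma^2|\mathcal T|\quad(|\zeta|\le1/(2w)).$$

*Proof.* The chain is reversible. The standard spectral bound for Feynman–Kac semigroups therefore gives
$$\log\mathsf E\,e^{\int_{\mathcal T}V}\le|\mathcal T|\sup\Big\{\sum_ip_iV_i\phi_i^2-fD^2:\ \sum_ip_i\phi_i^2=1\Big\},\qquad D=\phi_1-\phi_2 .$$
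For the first claim use $\phi_2^2\le2+2D^2$ and $f=p_2\mu$. For the second use $|\sum_ip_i\xi_i\phi_i^2|=fw|\phi_1^2-\phi_2^2|\le fw(2|D|+D^2)$, and maximize over $D$. ∎

## 3 Stability conditions for the $N$-link system

If $\delta_k<A_k$, put $\gamma_k=\gamma_k(\delta_k)$ and $\ell_k=1/\eta_k(\delta_k)$. Thus $\ell_k$ is the decay length of the queue of link $k$ when it is fed alone at rate $r$. If $\delta_k\ge A_k$, the capacity never falls below $r$; we put $\gamma_k=0$ and omit the corresponding terms below.

Let $K$ be the number of intervals $(2^{m-1},2^m]$ that contain some $\ell_k$, with $K=1$ if there are none. Call link $k$ *heavy* if $\delta_k\le f_kw_k/100$. The conditions are as follows.

**(C1)** For all $j\ne k$: $\ L_k(\delta_k-\delta_j,d_{jk})\le\delta_j$. Equivalently, $M_k(\delta_j-\delta_k,d_{jk})\le\delta_k$.

**(C2)** For all $j$: $\ \sum_{k\ne j}\delta_k\gamma_ke^{-d_{jk}/\ell_k}\le\delta_j$.

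**(C3)** For every segment $I=\{i,\dots,i'\}$ and every link $j$ of least slack in $I$:
$$\sum_{k\in I\setminus\{j\},\ k\text{ heavy}}\sigma_k^2/\delta_k\le d_{ii'} .$$

Condition (C1) tests each pair of links as a system of the type in (1). Condition (C2) says that the spillback reaching a link must fit within its slack. Condition (C3) says that a segment must store the typical queues of its heavy links, apart from its bottleneck.

When $s=\delta_k-\delta_j$ is nonzero and lies in $(-B_k,A_k)$, formula (2) turns (C1) into
$$|\eta_k(s)|\,d_{jk}+|\log\gamma_k(s)|\ge|\log(\delta_j/\delta_k)| .\tag{3}$$

### 3.1 Necessary condition: Test paths

**Proposition 1.** *Under Assumption 1, if the line $(\delta,\theta)$ is stable, then it satisfies (C1), and the line $(80\delta,80\theta)$ satisfies (C1)–(C3).*

The proof uses only $g\le0$. We build paths that wait at a link $j$ and leave it to visit disruptions elsewhere. The paths do not depend on $\xi_j$, so waiting costs $\delta_j$ per unit time in expectation.

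*Proof.* **Pairs.** Leave $j$ for $k$ on the intervals that attain $U^*$, with $s=\delta_k-\delta_j$ and $d=d_{jk}$. This gives
$$g\ge-\delta_j+L_k(\delta_k-\delta_j,d_{jk}),\tag{4}$$
and hence (C1). Since $g$ is monotone, (C1) also holds for $(80\delta,80\theta)$.

**Sums.** Let $S\not\ni j$ be a set of links with $\delta_k\ge\delta_j/2$, and let $D_k\ge d_{jk}$. We claim that
$$\sum_{k\in S}L_k(18\delta_k,D_k)\le2\delta_j .\tag{5}$$
For $k\in S$, take the stationary overflow intervals with $s=18\delta_k$ and $d=D_k$. Let $P_k$ be the fraction of time they cover, and let $P=\sum P_k$. A visit to $k$ during such an interval $I$ gains at least $\Delta U+17\delta_k|I|$, net of the round trip.

Mark each interval independently with probability $\tau=\min\{1,1/(4P)\}$. Discard a marked interval if one of its endpoints lies in a marked interval of another link. The survivors are disjoint. By independence and stationarity, a marked interval survives with conditional probability at least $1-2\tau P\ge1/2$. Visiting all survivors gives
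$$0\ge g\ge-\delta_j+\frac\tau2\sum_{k\in S}\big(L_k(18\delta_k,D_k)+17\delta_kP_k\big).$$
If $\tau<1$, the right side is at least $\delta_j/16$, which is impossible. So $\tau=1$, and (5) follows.

Now order all links by distance from $j$. Put $j_0=j$, and let $j_{n+1}$ be the first link after $j_n$ with slack below $\delta_{j_n}/2$. Every link $k$ after $j_n$ is within $2d_{jk}$ of $j_n$. Apply (5), with base $j_n$, to the links strictly between $j_n$ and $j_{n+1}$, or to all later links if $j_{n+1}$ does not exist. Apply (C1) and monotonicity, with the same base, to $j_{n+1}$. Then
$$\sum_{k\ne j}L_k(18\delta_k,2d_{jk})\le3\sum_n\delta_{j_n}\le6\delta_j .$$
Since $L(s,d)\ge s\gamma(s)e^{-\eta(s)d}$ for $0<s<A$, monotonicity gives (C2) for $(80\delta,80\theta)$.

**Segments.** Suppose $\delta_k\le f_kw_k/216$. Put $T_k=(\sigma_k/(108\delta_k))^2\ge4/f_k$ and $Z=\int_0^{T_k}\xi_k$. The covariance function of $\xi$ is $\sigma^2(\lambda+\mu)e^{-(\lambda+\mu)|t|}$, so $\mathsf E Z^2\ge\sigma_k^2T_k$. Lemma 3 with $\zeta=\pm(\sigma_k^2T_k)^{-1/2}$ gives $\mathsf EZ^4\le24e^2\sigma_k^4T_k^2$. By Hölder's inequality, $\mathsf E(-Z)^+=\mathsf E|Z|/2\ge\sigma_k\sqrt{T_k}/27$. Hence
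$$\mathsf E(-Z-\delta_kT_k)^+-\delta_kT_k\ge\sigma_k^2/(6000\,\delta_k).$$

Take $I$ and $j$ as in (C3), and let $S$ consist of the links of $I\setminus\{j\}$ with $\delta_k\le f_kw_k/216$. In each period of length $\sum_ST_k$, sweep once through $I$. Stay at $k\in S$ for time $T_k$ if this yields a positive gain, and otherwise pass at once. Spend the rest of the period at $j$.

The arrival time at $k$ is independent of $\xi_k$. Travel costs at most $d_{ii'}$ per period, and waiting at $j$ costs at most $\sum_S\delta_kT_k$ in expectation. Therefore
$$\sum_{k\in S}\sigma_k^2/\delta_k\le6000\,d_{ii'} ,\tag{6}$$
which implies (C3) for $(80\delta,80\theta)$. ∎

### 3.2 Sufficient condition: Superposition of scales

**Proposition 2.** *There is a universal constant $\kappa$ such that, under Assumption 1, if the line $(\delta,\theta)$ satisfies (C1) and (C2), then the line $(\kappa\delta,\kappa K\theta)$ is stable. Here $K$ is computed at $\delta$.*

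We divide the line into *layers*, each containing the fluctuations of one scale. Write $g(S;h,\vartheta)$ for the growth rate with slacks $h\ge0$ and buffers $\vartheta\ge0$, when $\xi_k$ is replaced by 0 for $k\notin S$. The value of a path is linear in fluctuations, slacks and buffers. So if the sets $S_m$ partition the nonconstant links, and a line has slacks at least $\sum_mh^m$ and buffers at least $\sum_m\vartheta^m$, then its growth rate satisfies
$$g\le\sum_mg(S_m;h^m,\vartheta^m).\tag{7}$$

The main difficulty is that other links may lie well inside the long queue of a heavy link. For a heavy link put $\varrho=\sigma^2/(100\delta)$. Then $w\le\varrho$, $\ 99\varrho\le\ell\le101\varrho$ and $\gamma\ge0.98$.

**Lemma 4.** *Suppose that a heavy link has $M(z,d)\le\delta$ for some $d\le\varrho$. Then:*

1. *$z>3\delta$;*
2. *if $d\le w$, then $z>B/2$;*
3. *if $d\ge w$, then $M(2z,2d)\le\delta d/\varrho$.*

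*Proof.* For $0<z<B$, put $y=|\eta(-z)|$ and $\Phi(d)=(e^{yd}-1)/y\ge d$. Formula (2) gives
$$\frac{\sigma^2}{M(z,d)}=\frac{w}{1-z/B}+\frac{\Phi(d)}{(1-z/B)^2}.\tag{8}$$
At $(z,d)=(3\delta,\varrho)$ we have $z\le0.03B$ and $yd\le0.031$, so (8) is less than $3\varrho$. At $(z,d)=(B/2,w)$ we have $yd\le2$, so (8) is less than $15w$. In both cases $M>\delta$, and monotonicity gives claims 1 and 2.

Claim 3 is trivial for $z\ge B/2$, since then $M(2z,\cdot)=0$. For $z<B/2$, (8) gives $\sigma^2/\delta\le6\Phi(d)$. Also $\Phi(2d)=\Phi(d)(e^{yd}+1)\ge\Phi(d)^2/d$. Hence
$$M(2z,2d)\le M(z,2d)\le\sigma^2/\Phi(2d)\le36\delta^2d/\sigma^2\le\delta d/\varrho .\qquad∎$$

**Lemma 5 (one scale).** *Let $S$ be a nonempty set of links with $\gamma_k>0$ and $\ell_k\in[\ell/4,\ell]$. Let $h\ge0$ satisfy $h_k=\delta_k$ on $S$, and compute distances from buffers $\vartheta\ge0$. Suppose that*

*(a) $\sum_{k\in S\setminus\{j\}}\delta_k\gamma_ke^{-d_{jk}/\ell_k}\le h_j$ for every $j$;*

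*(b) $M_k(h_j-\delta_k,d_{jk})\le\delta_k$ whenever $k\in S$ is heavy, $j\ne k$ and $d_{jk}\le\varrho_k$.*

*Then $g(S;\kappa_0h,\kappa_0\vartheta)\le0$ for a universal constant $\kappa_0$.*

*Proof.* Let $Y_k=\int(-\delta_k-\xi_k)$. It suffices to find an integrable random variable $Z$, not depending on the time horizon, such that every path satisfies
$$\sum_{k\in S}\int\mathbf 1\{\pi=k\}\,dY_k\le C\Big(|\pi|+\int h_\pi\,dt\Big)+Z .\tag{9}$$
Draw the path in the position–time plane, with its jumps as horizontal segments.

**Step 1: Nonnegative rewards.** For a link $k\in S$ that is not heavy, put $dR_k=(A_k-\delta_k)\mathbf 1\{\text{mode }2\}\,dt$. Then $dY_k\le dR_k$.

For a heavy link $k\in S$, call $[x_k-\varrho_k,x_k+\varrho_k]$ its *zone*. Two such links cannot each lie in the zone of the other, by (b) and Lemma 4(1). They are therefore at least $\ell/404$ apart, and the zones have bounded overlap.

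Let $U$ be the overflow of link $k$ with $s=\delta_k$ and buffer $\ell_k$. Its rate is at most $\delta_k$. Next, consider each $D_i=2^{-i}\varrho_k\ge w_k$, $i\ge0$, such that some other link is within distance $D_i$ of $k$. Let $\hat h_i$ be the least $h_j$ among those other links. Let $U_i^-$ be the unused capacity of link $k$ with $s=-2(\hat h_i-\delta_k)$ and buffer $2D_i$. By (b) and Lemma 4(3), its rate is at most $2^{-i}\delta_k$.

Put $R_k=U+\sum_iU_i^-$. By Lemma 2,
$$\mathsf E[R_k(t+t')-R_k(t)\mid\mathcal F_t]\le3\delta_kt'+C\ell ,\tag{10}$$
where $\mathcal F_t$ is the history up to time $t$.

Call an absence of the path between consecutive visits to $k$ *short* if it stays in the zone, and *long* otherwise. Suppose that a short absence reaches maximal distance $D$ from $k$.

- If $D\le w_k$, then Lemma 4(2) gives $\delta_k+\xi_k\le2h_\pi$ throughout the absence.
- If $D>w_k$, choose $D_i\in[D,2D)$. Then (1) applies to $U_i^-$, and $h_\pi\ge\hat h_i$ throughout the absence.

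In both cases, over the absence,
$$-\Delta Y_k\le2\int h_\pi\,dt+4D+\sum_i\Delta U_i^- .$$

Merge visits that are separated by short absences. Over each merged interval, (1) gives $\Delta Y_k\le\ell_k+\Delta U$. The gain during the visits is this increment minus the increments over the short absences.

A short absence travels at least $2D$ inside the zone, and a long one travels at least $2\varrho_k\ge\ell_k/51$ inside it. Summing over $k$ and using bounded overlap, we bound the left side of (9) by
$$\sum_{k\in S}\ell_k+C\Big(|\pi|+\int h_\pi\,dt\Big)+\sum_{k\in S}\int\mathbf 1\{|x_\pi-x_k|\le\ell\}\,dR_k .\tag{11}$$

**Step 2: Tiles.** Put
$$\rho(x)=\sum_{k\in S}\delta_k\gamma_ke^{-4|x-x_k|/\ell}.$$
By (a), $\rho(x_j)\le2h_j$. Moreover, $\rho$ changes by a factor of at most $e^4$ over a distance $\ell$. Cut each column $[n\ell,(n+1)\ell)\times[0,\infty)$ into tiles of duration $\ell/\rho(n\ell)$. Every tile touches at most $C$ others.

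The path meets a connected set $\mathcal A$ of tiles, which includes one of finitely many tiles at time 0. Cut the path whenever it has travelled a distance $\ell$, or spent a time $\ell/\rho(x)$, since the previous cut at position $x$. Each piece meets at most $C$ tiles. Each complete piece has horizontal length $\ell$ or satisfies $\int\rho(x_\pi)\,dt\ge e^{-4}\ell$. Thus
$$\ell|\mathcal A|\le C\Big(\ell+|\pi|+\int h_\pi\,dt\Big).\tag{12}$$

**Step 3: Union bound.** Fix a finite set $\mathcal A$ of tiles. Let $\mathcal T_k$ be the union of the time intervals of its tiles in the column of $x_k$ and the two adjacent columns. Put $W(\mathcal A)=\sum_{k\in S}\int_{\mathcal T_k}dR_k$. For the tiles met by the path, this bounds the last term of (11).

If $k$ is not heavy, then $1/(1-\gamma_k)=f_kw_k/\delta_k+p_{k,1}\le101$. Consequently
$$p_{k,2}(A_k-\delta_k)=\frac{\delta_k\gamma_k}{1-\gamma_k}\le101\,\delta_k\gamma_k,\qquad \frac{A_k-\delta_k}{\mu_k}=(1-\gamma_k)\ell_k\le\ell .$$
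For $C_1\ge2$, Lemma 3 now gives
$$\log\mathsf E\exp\Big(\frac1{C_1\ell}\int_{\mathcal T_k}dR_k\Big)\le\frac{C\delta_k\gamma_k|\mathcal T_k|}{\ell}.$$
By the definition of $\rho$, these bounds sum to at most $C|\mathcal A|$.

If $k$ is heavy, each tile contributing to $\mathcal T_k$ has duration at most $C\ell/\delta_k$. We use Khas'minskii's lemma (14): if a continuous increasing adapted process on an interval has conditional expected remaining increase at most $b$ at every time, then its total increase $X$ satisfies $\mathsf E\,e^{X/(2b)}\le2$, conditionally on the past.

Trim the intervals forming $\mathcal T_k$ so that they are disjoint, and apply this lemma successively, using (10). For a large universal $C_1$, each interval contributes a factor of at most 2. Each tile serves at most $C$ heavy links.

By independence of the links, $\mathsf E\,e^{W(\mathcal A)/(C_1\ell)}\le e^{C|\mathcal A|}$. At most $C^n$ connected sets of $n$ tiles contain a given tile. Hence, for a large universal $C_2$, the supremum of $(W(\mathcal A)-C_2\ell|\mathcal A|)^+$ over connected sets containing one of the initial tiles is integrable. Together with (11) and (12), this proves (9). ∎

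*Proof of Proposition 2.* Let $S_m$ be the set of links with $\ell_k\in(2^{m-1},2^m]$. Give each nonempty layer the buffers $2\theta$. It remains to divide the slack of each link $j$ among the layers.

List the heavy links $k\ne j$ with $2d_{jk}\le\varrho_k$ as $k_1,k_2,\dots$, in order of distance from $j$, and put $k_0=j$. Then $d_{k_{n-1}k_n}\le2d_{jk_n}$, so (C1) gives
$$M_{k_n}(\delta_{k_{n-1}}-\delta_{k_n},\,2d_{jk_n})\le\delta_{k_n}.\tag{13}$$
By Lemma 4(1), $\delta_{k_n}<\delta_{k_{n-1}}/4$.

If $j\in S_m$, put $h_j^m=\delta_j$. Then (C2) and (C1) give (a) and (b) at $j$. If $j\notin S_m$, put
$$h_j^m=\sum_{k\in S_m}\delta_k\gamma_ke^{-d_{jk}/\ell_k}+\sum_{n\ge1:\ k_n\in S_m}\delta_{k_{n-1}} .$$
Then (a) is immediate and (b) follows from (13). By (C2) and the geometric decay, $\sum_mh_j^m\le4\delta_j$.

Put the links with $\gamma_k=0$ in a final layer, with slacks $2\delta$ and zero buffers. Its growth rate is at most $-\min_k\delta_k<0$. By Lemma 5 and (7), the line $((4\kappa_0+2)\delta,\,2\kappa_0K\theta)$ has $g<0$. ∎

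### 3.3 Sufficient condition: Common disruption statistics

**Assumption 2.** All links have the same $\lambda$, $\mu$ and capacity drop $u_{k,1}-u_{k,2}>0$, except that link 1 may be constant.

Mean capacities and buffers remain arbitrary, so $K$ is still unbounded.

**Proposition 3.** *There is a universal constant $\kappa$ such that, under Assumptions 1 and 2, if the line $(\delta,\theta)$ satisfies (C1)–(C3), then the line $(\kappa\delta,\kappa\theta)$ is stable.*

The previous proof gave every layer a copy of all the storage. Condition (C3) lets us give each layer only the part it needs.

*Proof.* Put $\varepsilon_n=2^{-n}fw/100$ and $b_n=\sigma^2/\varepsilon_n$. A link has *rank* $n\ge1$ if its slack lies in $(\varepsilon_n,2\varepsilon_n]$, and rank 0 if its slack exceeds $\varepsilon_0$. For $n\ge1$, let $S_n$ be the set of nonconstant links of rank $n$. They are heavy, with $\ell_k\in[0.49b_n,1.01b_n]$ and $\varrho_k<b_n$.

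Two links of positive ranks $m\le m'$ form a *visible pair* $e$ if every link between them has rank below $m$. The *demand* of the pair is $D_e=b_m(1+m'-m)$. The sets of buffers spanned by two visible pairs are nested or disjoint.

**Step 1: The demands fit.** Take two links $j,k$ of positive rank, with $k$ nonconstant. In (3) we have $|\eta(s)|\le2|s|/\sigma^2$ and $|\log\gamma(s)|\le2|s|w/\sigma^2$. Also $w\le\sigma^2/(100\max\{\delta_j,\delta_k\})$. Hence
$$d_{jk}\ge\frac{\sigma^2\max\{1,|\log(\delta_j/\delta_k)|\}}{4\max\{\delta_j,\delta_k\}} .\tag{14}$$
For equal slacks, the same bound follows from $L(0,d)=\sigma^2/(d+w)$. In particular, every visible pair $e$ spans storage at least $cD_e$.

Charge each visible pair to its endpoint of smaller slack, breaking ties by a fixed order. The pairs charged to a link on one side have distinct lower ranks, and
$$\sum_{i\le m}b_i(1+m'-i)\le4b_m(1+m'-m)\qquad(m\le m').\tag{15}$$
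So a link of rank $m'$ is charged at most $8b_{m'}$.

Fix a visible pair $e$ that spans storage $d$, and consider the pairs nested in it, including $e$ itself. A link of least slack in this segment is an endpoint. By (C3), the charges to interior links total at most $Cd$. By (14) and (15), so do the charges to the two endpoints.

We can therefore serve the pairs from the inside outwards. This gives vectors $\theta^e\ge0$, supported on the span of $e$ and with total $D_e$, such that $\sum_e\theta^e\le C\theta$.

**Step 2: Buffers of the layers.** A visible pair with ranks $m\le m'$ gives $10\cdot2^{n-m}\theta^e$ to each layer $1\le n\le m$. If $m'>m$, it also gives $10\theta^e$ to layer $m'$.

In addition, for each $k\in S_n$, layer $n$ receives the original buffers from $k$ to the next link of positive rank on each side, or to the end of the line. Each buffer is used in this way at most twice. The total over all layers is thus at most $C\theta$.

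**Step 3: Slacks of the layers.** Fix a link $j$ of rank $n_j$ and a nonempty layer $n$. Distances in this step are those of the layer.

*Case $n\le n_j$.* Consecutive links among those of rank at least $n$ form visible pairs. If $k\in S_n$ is the $i$-th such link from $j$ on one side, its distance from $j$ is therefore at least $10b_n(i+n_j-n)$. So (b) is void at $j$. The sum in (a) is at most
$$4\varepsilon_n\sum_{i\ge1}e^{-9(i+n_j-n)}\le2^{n-n_j}\delta_j ,$$
and we take the right side as $h_j^n$.

*Case $n>n_j$.* The links of $S_n$ are at least $10b_n$ apart, so a slack of $5\varepsilon_n$ ensures (a). Condition (b) concerns only links $k\in S_n$ with no link of rank at least $n$ between $j$ and $k$. For such a link $k$, let $m<n$ be the largest rank among $j$ and the links in between.

If $m\ge1$, then $k$ forms a visible pair with the nearest of these links that has rank $m$. So $j$ and $k$ are at distance $d\ge10b_m(1+n-m)$. Add $2\varepsilon_m$ to $h_j^n$. Then $h_j^n-\delta_k\ge\varepsilon_m$, and (b) holds because
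$$M_k(\varepsilon_m,d)\le\frac{\varepsilon_m}{e^{9(1+n-m)}-1}\le\varepsilon_n<\delta_k .$$
If $m=0$, the layer contains the original buffers between $j$ and $k$. Add $\delta_j$ to $h_j^n$, and (b) follows from (C1).

On each side of $j$, different links $k$ give different values $m\ge n_j$. Since $\varepsilon_{n_j}<\delta_j$, geometric summation gives $\sum_nh_j^n\le C\delta_j$.

**Step 4: The remaining links.** A nonconstant link of rank 0 with $\delta_k<A/2$ has $\ell_k\in[w/2,101w]$. These links fill at most four layers, none containing a heavy link. Give each of these layers the original $(\delta,\theta)$, so that (a) follows from (C2).

Put the remaining links, which are constant or have $\delta_k\ge A/2$, in a final layer with slacks $3\delta$ and zero buffers. Its growth rate is negative. Lemma 5, (7) and Lemma 1 complete the proof. ∎

## 4 Throughput analysis

### 4.1 The two-link system

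If $N=2$ and link 1 has constant capacity $v$, then (4) with $j=1$ is an equality. This recovers the classical value
$$J_{\max}=v-L(\bar u_2-v,\theta_2).$$
For the baseline of (1), where $v=0.75$, the two capacities are $1$ and $0.5$, and $\lambda=\mu=\theta_2=1$, it gives $J_{\max}=0.725$.

### 4.2 Magnitude of capacity variation

Multiplying all fluctuations by $\alpha$ has the same effect on the sign of $g$ as dividing $(\delta,\theta)$ by $\alpha$. Let $\alpha_c$ be the supremum of the $\alpha$ for which $g\le0$. Let $\hat\alpha$ be the supremum of the $\alpha$ for which $(\delta/\alpha,\theta/\alpha)$ satisfies (C1)–(C3). Under Assumptions 1 and 2, the proofs of Propositions 1 and 3 give
$$\hat\alpha/\kappa\le\alpha_c\le80\hat\alpha .$$
Thus the tolerable size of disruptions is determined up to a universal factor, for every length and layout.

### 4.3 Buffer size

**Proposition 4.** *Let Assumptions 1 and 2 hold, with $N\ge2$ and no constant link. Suppose that the ordered slacks satisfy $\delta_{(1)}\le\dots\le\delta_{(N)}\le fw/216$. Then the infimum of $\sum_k\theta_k$ over stable buffer allocations lies between $c\Theta$ and $C\Theta$, where*
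$$\Theta=\sigma^2\Big(\sum_{i=2}^N\frac1{\delta_{(i)}}+\frac1{\delta_{(2)}}\log\frac{\delta_{(2)}}{\delta_{(1)}}\Big).$$

In this regime the tightest bottleneck contributes only a logarithm. The order of the links changes the required storage by at most a constant factor.

*Proof.* The lower bound follows from (6) and (14).

For the upper bound, follow the proof of Proposition 3 with slacks $\delta/\kappa$. No link has rank 0, so (C1)–(C3) serve only to construct the vectors $\theta^e$. We now choose these freely, by spreading $D_e$ evenly over the span of $e$. Steps 2–4 show that the line $(\delta,C\sum_e\theta^e)$ is stable.

By (15), each link $k$ is charged at most $C\sigma^2/\delta_k$. For the link of least slack, (15) gives the bound $C\sigma^2(1+\log(\delta_k/\delta_{(1)}))/\delta_k$ for some other link $k$. This expression is largest at $\delta_k=\delta_{(2)}$. Hence $\sum_eD_e\le C\Theta$. ∎

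## 5 Further discussion

### 5.1 The factor $K$ is needed

**Proposition 5.** *For every $K$ there is a line with $K$ scales that satisfies Assumptions 1 and 2, (C1) and (C2), such that $(\alpha\delta,\beta\theta)$ is unstable whenever $\alpha,\beta\ge1$ and $\alpha\beta<K/160000$.*

As in (9), a single sweep collects a gain at every scale.

*Proof.* Take $\lambda=\mu$, so that $|\eta(s)|\ge|s|/\sigma^2$. For $0\le m<K$, links of *level* $m$ have slack $a_m=8^{-m}fw/(216K)$. Put $b_m=\sigma^2/a_m$ and $D=10\cdot8^Kb_0$.

Place a link of level $m$ at position $10b_mi$, for $0\le i<8^{K-m}$, provided that $i$ is at distance at least $t$ from every multiple of $8^t$, for all $1\le t<K-m$. The buffers are the gaps between consecutive positions.

The fraction of indices excluded is at most $\sum_t(2t-1)8^{-t}<1/2$. So each level contributes at least $D/20$ to $\sum_k\sigma^2/\delta_k$, and there are $K$ scales.

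Links of levels $m$ and $m+t$ are at distance $d\ge10b_m\max\{1,t\}$. For $t=0$, (C1) follows from $L(0,d)\le\sigma^2/d$. For $t\ge1$, it follows from (3), since $|\eta|d\ge\frac78\cdot10t\ge t\log8$. At a link of level $m$, the sum in (C2) is at most
$$\frac{2a_m}{1-e^{-10}}\Big(\sum_{t\ge1}8^{-t}+\sum_{t\ge0}8^te^{-10\max\{1,t\}}\Big)<a_m .$$

Finally, suppose that $(\alpha\delta,\beta\theta)$ is stable with $\alpha\le K$. Then (6), applied to the whole line, gives $(KD/20-D/80)/\alpha\le6000\beta D$. Hence $\alpha\beta\ge K/160000$. ∎

This example also shows that (C3) cannot be dropped from Proposition 3.

### 5.2 Limitations

Outside the case of Section 4.1, the conditions do not give the exact threshold, and the constant $\kappa$ from our proofs is large. The proofs use independence of the links and the two-mode formula (2). We have not determined how far (C3) reduces the factor $K$ when Assumption 2 fails, and we do not treat merges or splits.

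## 6 Concluding remarks

For a tandem of independent two-mode links, stability can be tested with closed-form data from isolated links. The error of the test is controlled by the number of queue-length scales, whatever the length of the line. With common disruption statistics, three requirements characterize stability up to a universal constant: every pair of links carries the inflow, every link absorbs the spillback that reaches it, and every segment stores its typical queues.
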